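# Sharp Bounds on Max-Value Information and the Price of Source Screening in Noisy Multi-Fidelity Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity Bayesian optimization (MFBO) replaces some evaluations of an expensive objective by queries to cheaper sources. The robust scheme of Mikkola et al. (2023) admits such a query only if its information about the maximum value $f_*$, per unit cost, reaches a threshold $c_2$. We bound how much can pass this test, for a known Gaussian process prior and Gaussian noise of variance $\sigma^2>0$. If the sources have zero mean and unit variance, and $\mathbb E f_*\le w$ with $w\ge e^e$, then $n$ adaptive queries reveal at most
$$\tfrac12\log(1+n/\sigma^2)+\log\log w-\tfrac12\log\log\log w+O(1)$$
nats about $f_*$. A construction attains this bound up to an additive constant when $w$ is large, $n\ge\log w$ and $(\log w)^7\le n/\sigma^2\le w^{1/3}$. Hence, if the test uses the exact information of the noisy observation and a fixed $c_2$, only $O(\log\Lambda)$ of a budget $\Lambda$ reaches the cheap sources in expectation. If, in addition, their biases are independent of the objective, a single-fidelity policy reproduces the outcome, at any fixed confidence, with $O(\log\Lambda)$ extra evaluations.

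## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of an expensive function with the help of a Gaussian process (GP) model. When cheaper information sources (ISs) are available, MFBO lets them do part of the work (Kandasamy et al., 2016; Poloczek et al., 2017; Takeno et al., 2020). A good source of relative cost $\lambda$ can shrink the required budget by a factor close to $\lambda$. A poor source can waste it.

Mikkola et al. (2023) proposed rMFBO to guard against poor sources. It accepts a multi-fidelity query only after a variance test with threshold $c_1$ and a relevance test with threshold $c_2$. Their "no harm" theorem bounds the loss relative to single-fidelity BO (SFBO) in terms of $c_1$, with a factor exponential in the horizon. They leave open how $c_2$ should be chosen, and whether the rejections it causes give a better guarantee for late rounds. How much of the benefit of a good source survives the test is also unknown.

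All three questions depend on how much $n$ queries can reveal about the maximum value $f_*$. We study this quantity for a known prior and noisy observations. For unit-variance, zero-mean sources it is at most $\frac12\log(1+n/\sigma^2)$ plus a term that is doubly logarithmic in $\mathbb Ef_*$ (Theorem 1). On $N$ inputs, that term is at most $\log\log\log N+O(1)$. In a range of horizons, the whole bound is exact up to an additive constant (Theorem 2).

This gives a counterpart to the no-harm theorem. With an exactly computed test, a fixed $c_2$ and biases independent of the objective, the saving over the best single-fidelity policy is at most logarithmic in the budget (Theorem 3). No choice of acquisition function or of $c_1$ changes this. To keep admitting cheap queries, $c_2$ must decay at least like $1/t$ in the round $t$ (Corollary 1). In return, once noise is added to the pseudo-observations, the rejections yield a trajectory guarantee that degrades only like $\sqrt{\log T}$ over $T$ rounds (Corollary 2).

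## 2 PRELIMINARIES

### Problem setup

Let $\mathcal X$ be a compact metric space, possibly finite. The objective $f^{(m)}$ is the *primary* IS, and $f^{(1)},\dots,f^{(m-1)}$ are the *auxiliary* ISs. Write $f_*=\max_x f^{(m)}(x)$. Two assumptions hold throughout.

**Assumption 1 (Known prior).** The sources are jointly a GP with continuous paths and known mean and kernel. For all $x$ and $\ell\le m$, $\operatorname{Var}f^{(m)}(x)\le1$ and $\operatorname{Var}f^{(\ell)}(x)\le v$.

**Assumption 2 (Noise).** A query $(x,\ell)$ returns $y=f^{(\ell)}(x)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

Source $\ell$ costs $\lambda_\ell$, where $\lambda_m=1$ and $\lambda:=\min_\ell\lambda_\ell\in(0,1)$. A *policy* with budget $\Lambda$ chooses queries adaptively, spends at most $\Lambda$, and returns a point. Its history after $t$ queries, including its random seed, is $\mathcal D_t$.

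The *downsampling model* has $m=2$ and $f^{(1)}=f^{(2)}+\beta g$, where $\beta>0$ and $g$ is an independent copy of the zero-mean process $f^{(2)}$. Up to scale, this is the two-source case of the kernel of Wu et al. (2019) used by Mikkola et al. (2023).

Logarithms are natural. We write $I$, $H$ and $h$ for mutual information, entropy and differential entropy. The letter $C$ denotes absolute constants that may change from line to line.

### The relevance test

The relevance of a query in round $t$ is
$$s_t(x,\ell)=I_{t-1}(y;f_*)/\lambda_\ell,$$
where $y$ is the observation it would return and $I_{t-1}$ is computed under the posterior given $\mathcal D_{t-1}$.

**Definition 1 (Screened policy).** A policy is *screened at level $c_2>0$* if each of its auxiliary queries satisfies $s_t(x_t,\ell_t)\ge c_2$.

In each round, rMFBO obtains one proposal from an MFBO rule and one from a shadow SFBO run. It accepts the first if its relevance is at least $c_2$ and the posterior standard deviation at the second is at most $c_1$. The shadow run then receives the posterior mean as a *pseudo-observation*. Otherwise, the shadow proposal is evaluated at the primary IS. Thus rMFBO, run without an initial design, is screened. An initial design only adds its size to the query counts below.

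Mikkola et al. (2023) describe $s$ as the information in an observation, but write it with $f^{(\ell)}(x)$ in place of $y$. We use the returned observation $y$. The example of Section 4 holds under both readings.

### Entropy deficit

**Definition 2 (Deficit).** The *deficit* of a real random variable $V$ of variance at most $1$ is $\Delta(V)=\frac12\log(2\pi e)-h(V)\in[0,\infty]$.

The Gaussian Poincaré inequality gives $\operatorname{Var}f_*\le1$, and we put $\Delta=\Delta(f_*)$. Suppose that $f^{(m)}$ has zero mean and unit variance. Chernozhukov et al. (2014, Theorem 2.1) show that $\mathbb P(|f_*-t|\le\varepsilon)\le4\varepsilon(1+\mathbb Ef_*)$ for all $t$ and $\varepsilon\ge0$. So $f_*$ has a density bounded by $2(1+\mathbb Ef_*)$, and
$$\Delta\le\log(1+\mathbb Ef_*)+3.\tag{1}$$

## 3 RELATED WORK

Information about $f_*$ is the criterion of max-value entropy search (Wang and Jegelka, 2017) and its multi-fidelity versions (Takeno et al., 2020; Moss et al., 2021). Implementations approximate it (Nguyen et al., 2022). Our results concern the exact quantity.

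The closest analysis of a threshold rule is that of Song et al. (2019). They threshold the information per unit cost about the whole objective, and bound the cost of cheap queries by the total information gained. We borrow that accounting. Information about the whole function is controlled by the maximum information gain, whose standard bounds are $O(\log^{d+1}n)$ for the RBF kernel in dimension $d$ and polynomial in $n$ for Matérn kernels (Srinivas et al., 2012).

For $N$ inputs of unit variance, applying the anti-concentration inequality of Nazarov (2003) to the posterior already gives the order $\frac12\log n$, with an additional term $\frac12\log\log N$. Our bound makes that term exponentially smaller and identifies it exactly.

Courtade and Kumar (2014) asked which function of a random vector is best revealed by a noisy copy of the vector. Among binary functions of a Gaussian vector with a given mean, half-spaces are extremal (Kindler et al., 2015). For many-valued functions on the cube, coordinate projections need not be extremal (Chandar and Tchamkerten, 2014). Proposition 2 treats real-valued convex functions.

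Its proof uses the fact that a convex function of a Gaussian vector is distributed as a convex function of one Gaussian variable. This fact and its conditional version come from Ehrhard (1983). Paouris and Valettas (2018) used Ehrhard's inequality in a related way for small deviations.

## 4 PITFALLS OF THE RELEVANCE TEST

The test can discard the entire benefit of a correctly modeled source. Take the downsampling model on $N\ge2$ inputs, with all values of $f^{(2)}$ and $g$ independent standard normal.

**Proposition 1.** *Fix $\beta,\sigma>0$ and $\lambda\in(0,1)$.*

*(i) As $N\to\infty$, some policy with budget $(\lambda+o(1))N$ returns the maximizer with probability $1-o(1)$.*

*(ii) A policy with budget $\Lambda<N$ that is screened at level $c_2$ returns the maximizer with probability at most*
$$\frac{\Lambda+1}{N}+\frac{C_{\beta,\sigma}\log N}{c_2\lambda(N-\Lambda)},$$
*where $C_{\beta,\sigma}$ depends only on $\beta$ and $\sigma$. This also holds if the test uses $f^{(1)}(x)$ in place of $y$.*

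*Proof.* See Supplementary A.6. ∎

If $c_2N/\log N\to\infty$, a screened policy therefore needs budget $(1-o(1))N$ to succeed with probability tending to one. The whole factor $\lambda$ is lost. The cheap queries locate the maximizer, but they share only $O(\log N)$ nats about its value. The next section shows that this scarcity is general.

## 5 THEORETICAL RESULTS

For $L\ge e$, let $\psi(L)=\log L-\frac12\log\log L$. This function is increasing, and $\psi(L)\ge\max\{1,\frac12\log L\}$. We begin with a statement about convex functions.

**Proposition 2.** *Let $F:\mathbb R^p\to\mathbb R$ be convex and $1$-Lipschitz, let $\xi,\xi'$ be independent standard Gaussian vectors, and let $r>0$. For an absolute constant $C_0$,*
$$I\big(F(\xi);\sqrt r\,\xi+\xi'\big)\le\tfrac12\log(1+r)+\psi\big(e+\Delta(F(\xi))\big)+C_0 .$$

*Proof.* See Supplementary A.2 and A.3. ∎

A nonconstant linear function yields exactly $\frac12\log(1+r)$, while the whole vector yields $p$ times as much. Convex functions thus behave almost like linear ones, in every dimension.

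To apply this to BO, define
$$\Gamma(r)=\tfrac12\log(1+r)+\psi(e+\Delta)+C_0 .$$

**Theorem 1 (Max-value information gain).** *Under Assumptions 1 and 2:*

*(i) Every policy with at most $n$ queries satisfies $I(f_*;\mathcal D_n)\le\Gamma(nv/\sigma^2)$.*

*(ii) In the downsampling model, the final history $\mathcal D$ of every policy with at most $T$ primary queries satisfies*
$$I\big(f_*;\,f^{(1)},\mathcal D\big)\le\Gamma(T/\sigma^2+\beta^{-2}),$$
*where $f^{(1)}$ is the entire noise-free auxiliary function.*

*Proof.* See Supplementary A.4. ∎

Suppose that all sources have zero mean and unit variance, and that $\mathbb Ef_*\le w$ with $w\ge e^e$. Then (1) gives
$$I(f_*;\mathcal D_n)\le\tfrac12\log(1+n/\sigma^2)+\log\log w-\tfrac12\log\log\log w+C.\tag{2}$$
On $N$ inputs, $\mathbb Ef_*\le\sqrt{2\log N}$. For the RBF kernel with lengthscale $l$ on $[0,1]^d$, the Sudakov–Fernique comparison with a linear process gives $\mathbb Ef_*\le d/l$. The dimension then enters only through $\log\log(d/l)$.

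Every term in (2) is exact in the worst case.

**Theorem 2 (Sharpness).** *Let $w$ exceed an absolute constant, let $n\ge\log w$, and suppose that $(\log w)^7\le n/\sigma^2\le w^{1/3}$. There are two zero-mean, unit-variance sources on at most $e^{w^2/2}$ inputs, so that $\mathbb Ef_*\le w$, and a policy with at most $n$ queries such that*
$$I(f_*;\mathcal D_n)\ge\tfrac12\log(1+n/\sigma^2)+\log\log w-\tfrac12\log\log\log w-C.$$

*Proof.* See Supplementary A.5. ∎

The construction places about $\log w$ Gaussian variables on geometrically decreasing scales. Up to a shift, the order of magnitude of $f_*$ then identifies one of these variables, and its leading digits give that variable's value.

## 6 IMPLICATIONS FOR ROBUST MFBO

Assume from now on that $\Delta<\infty$. Since $(x_t,\ell_t)$ is a function of $\mathcal D_{t-1}$, the chain rule and Theorem 1 give, for any policy with at most $n$ queries,
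$$\mathbb E\sum_t\lambda_{\ell_t}s_t(x_t,\ell_t)=I(f_*;\mathcal D_n)\le\Gamma(nv/\sigma^2).\tag{3}$$

### 6.1 A fixed threshold

**Theorem 3 ("Little gain").** *Consider a policy with budget $\Lambda$ that is screened at level $c_2$. Put $\Gamma_\Lambda=\Gamma(\Lambda v/(\lambda\sigma^2))$.*

*(i) Its expected spending on auxiliary ISs is at most $\Gamma_\Lambda/c_2$.*

*(ii) Suppose that the biases $(f^{(\ell)}-f^{(m)})_{\ell<m}$ are jointly independent of $f^{(m)}$, and let $q\in(0,1)$. There is a single-fidelity policy with budget*
$$\Lambda+\frac{\Gamma_\Lambda}{(1-q)c_2\lambda}$$
*that, under a coupling with the same objective, returns the same point with probability at least $q$.*

*Proof.* The policy makes at most $\Lambda/\lambda$ queries. All terms of (3) are nonnegative, and each auxiliary term is at least $c_2\lambda_{\ell_t}$. This proves (i).

For (ii), the single-fidelity policy draws the biases from their prior and runs the screened policy. It answers an auxiliary query at $x$ by querying the primary IS at $x$ and adding the drawn bias. By independence, this reproduces the joint law of the objective and the history. It stops with an arbitrary output if more than $k=\Gamma_\Lambda/((1-q)c_2\lambda)$ auxiliary queries are requested. By (i) and Markov's inequality, this has probability at most $1-q$. The total cost is at most $\Lambda+k$. ∎

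All three multi-fidelity kernels considered by Mikkola et al. (2023) have independent biases. In the downsampling model, Theorem 1(ii) also gives (i) with $\Gamma(\Lambda/\sigma^2+\beta^{-2})$ in place of $\Gamma_\Lambda$. That bound does not depend on $\lambda$, and it holds even if the auxiliary source is observed without noise.

### 6.2 A decaying threshold

**Corollary 1.** *Suppose that a policy runs indefinitely and that, for all large $t$, an auxiliary query in round $t$ must have relevance at least $a/t$. Then*
$$\limsup_{n\to\infty}\frac1{\log n}\sum_{t\le n}\frac{\mathbb P(\ell_t\ne m)}t\le\frac1{2a\lambda}.$$

*Proof.* By (3), $a\lambda$ times the sum is at most $\frac12\log n+O(1)$. ∎

A schedule with $t\,c_2(t)\to\infty$ therefore admits a vanishing share of auxiliary rounds, in logarithmic density. The schedule $a/t$ can admit all late rounds only if $a\le1/(2\lambda)$.

This constant is exact. On a single input with $f^{(1)}=f^{(2)}\sim\mathcal N(0,1)$, query $t$ carries $\frac12\log(1+1/(\sigma^2+t-1))\sim1/(2t)$ nats. All late queries then pass when $a<1/(2\lambda)$.

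### 6.3 What the rejections provide

Mikkola et al. (2023) suggested using rejections to tighten their guarantee. This works for trajectories after one change to their algorithm.

**Corollary 2.** *Run their Algorithm 1 for $T$ rounds, adding fresh $\mathcal N(0,\sigma^2)$ noise to each pseudo-observation. For any acquisition function, the shadow run and SFBO can be coupled on the same objective so that their datasets coincide with probability at least*
$$1-\frac{c_1}{2\sigma}\sqrt{\frac{\Gamma(Tv/\sigma^2)}{c_2\lambda}}.$$

*Proof.* Let $P$ and $P'$ be the joint laws of the objective with the shadow dataset and with the SFBO dataset, respectively. Condition on the objective and the earlier entries, and let $x$ be the next input. Under $P'$, the next value has law $\mathcal N(f^{(m)}(x),\sigma^2)$. Under $P$, its law is a mixture of laws $\mathcal N(\tilde\mu,\sigma^2)$, where $\tilde\mu$ is $f^{(m)}(x)$ after a rejection and the posterior mean after an acceptance.

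Let $S$ count the acceptances. The chain rule, convexity of relative entropy and the variance test give $\mathrm{KL}(P\|P')\le c_1^2\,\mathbb ES/(2\sigma^2)$. By (3), $\mathbb ES\le\Gamma(Tv/\sigma^2)/(c_2\lambda)$. Apply Pinsker's inequality and couple maximally given the objective. ∎

## 7 CONCLUSIONS

Under a known GP prior with finite deficit, noisy queries reveal little more about the maximum value than repeated measurements reveal about one Gaussian number. We determined the worst-case excess up to an additive constant, in the range of Theorem 2. A fixed threshold on this information therefore keeps rMFBO close to single-fidelity behavior, whether the auxiliary source is good or bad.

The results have limits. They require noise on the primary IS, and they do not cover approximations of the relevance measure or fitted hyperparameters. Theorem 3 compares with a specially built single-fidelity policy, so rMFBO may still clearly beat SFBO with a given acquisition function. The constants are not optimized, and sizable gains at small budgets are not excluded. It remains open which relevance measures keep the full speed-up of a good source while rejecting a poor one.

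# Supplementary Material

## A Proofs

### A.1 Tools

Let $\gamma$ be the standard Gaussian measure. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We use five known facts.

**(T1)** For convex sets $A,B$ with $0<\gamma(A),\gamma(B)<1$ and $\alpha\in[0,1]$,
$$\Phi^{-1}\gamma(\alpha A+(1-\alpha)B)\ge\alpha\,\Phi^{-1}\gamma(A)+(1-\alpha)\,\Phi^{-1}\gamma(B)$$
(Ehrhard, 1983).

**(T2)** Let $\nu$ be $\gamma$ conditioned on a convex set of positive measure, possibly the whole space. For closed $A$ and $t\ge0$,
$$\nu\{\operatorname{dist}(\cdot,A)>t\}\le\bar\Phi\big(\Phi^{-1}\nu(A)+t\big)$$
(Bakry and Ledoux, 1996; Caffarelli, 2000).

**(T3)** For measurable $A$ with $0<\gamma(A)<1$, $|\Phi^{-1}\gamma(A+x)-\Phi^{-1}\gamma(A)|\le\|x\|$. This is the Neyman–Pearson lemma for a Gaussian shift.

**(T4)** For $\theta,u\ge0$, we have $\theta\bar\Phi(\theta)\le\varphi(\theta)\le(1+\theta)\bar\Phi(\theta)$ and $\bar\Phi(\theta+u)\le e^{-\theta u}\bar\Phi(\theta)$. The ratio $\varphi/\Phi$ is decreasing.

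**(T5)** Mutual information is lower semicontinuous under weak convergence of the joint law (Posner, 1975).

### A.2 Small gradients are rare

**Lemma 1.** *Let $Q$ be a convex $C^1$ function on a Euclidean space, and let $X\sim\gamma$. Suppose that $Q(X)=G(\Psi)$, where $\Psi\sim\mathcal N(0,1)$ and $G$ is convex, $C^1$ and strictly increasing. For all $a,u>0$,*
$$\mathbb P\big(G'(\Psi)\ge a,\ \|\nabla Q(X)\|\le ae^{-u}\big)\le Ce^{-u}/\sqrt u .$$

*Proof.* By enlarging $C$, we may assume that $u$ exceeds an absolute constant. Put $\delta=e^{-u}$ and $\theta=\sqrt{2u}$. We must prove the bound $C\delta/\theta$.

By (T4), $\bar\Phi(\theta)\le\delta/\theta$, so we can discard the event $\{\Psi<-\theta\}$. Let $z_0$ be the least $z\ge-\theta$ with $G'(z)\ge a$. If there is none, we are done. Otherwise it suffices to bound $\gamma(E)$, where
$$E=\{Q>G(z_0),\ \|\nabla Q\|\le\delta a\}.$$

For $t\ge0$, define the closed convex set $B_t=\{Q\le G(z_0)+\delta at\}$. Since $G'\ge a$ on $[z_0,\infty)$,
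$$\gamma(B_0)=\Phi(z_0),\qquad\gamma(B_t)\le\Phi(z_0+\delta t).\tag{4}$$
For $x\in E$ and $x'\in B_0$, convexity gives
$$Q(x)-Q(x')\le\langle\nabla Q(x),x-x'\rangle\le\delta a\|x-x'\|.$$
Hence
$$E\setminus B_t\subset\{\operatorname{dist}(\cdot,B_0)>t\}.\tag{5}$$
In particular, (T2) gives $\gamma(E\setminus B_{2\theta})\le\bar\Phi(z_0+2\theta)\le\delta/\theta$.

We cut the rest of $E$ into slices. Let $t_k=k/\theta$. For an integer $0\le k\le2\theta^2$, let $\nu_k=\gamma(\cdot\mid B_{t_{k+1}})$. By (4) and (T4),
$$\nu_k(B_0^c)\le\log\frac{\Phi(z_0+\delta t_{k+1})}{\Phi(z_0)}\le\delta(2\theta+1)(\theta+1)\le\bar\Phi(\theta/2).$$
The last step holds for large $\theta$ because $\delta=e^{-\theta^2/2}$. Thus $b:=\Phi^{-1}\nu_k(B_0)\ge\theta/2$. Now (5), (T2) and (T4) give
$$\nu_k(E\setminus B_{t_k})\le\bar\Phi(b+t_k)\le e^{-k/2}\,\nu_k(B_0^c).$$
Multiplying by $\gamma(B_{t_{k+1}})$ and using (4), we obtain
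$$\gamma\big((E\cap B_{t_{k+1}})\setminus B_{t_k}\big)\le e^{-k/2}\,\gamma(B_{t_{k+1}}\setminus B_0)\le e^{-k/2}(k+1)\,\delta/\theta .$$
These slices cover $E\cap B_{2\theta}$, and their bounds sum to at most $C\delta/\theta$. ∎

### A.3 Proposition 2

*Proof.* We may assume that the deficit is finite.

**Smoothing.** Add a coordinate $\xi_0$, and replace $F$ by $(F+\varepsilon\xi_0)/\sqrt{1+\varepsilon^2}$. This function is convex and $1$-Lipschitz, and its deficit is larger by at most $\frac12\log(1+\varepsilon^2)$. By (T5), it suffices to treat it and then let $\varepsilon\to0$. We call it $F$ again. All distribution functions below are now smooth in their arguments and have strictly positive densities on $\mathbb R$.

**Quantile functions.** Put $\tau=(1+r)^{-1/2}$, $\rho=\sqrt{1-\tau^2}$ and $Y=\rho\xi+\tau\xi'$, which is a multiple of the observation. Then $\xi=\rho Y+\tau W$, where $Y$ and $W$ are independent standard Gaussian vectors. Define
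$$A(y,t)=\{x:F(\rho y+\tau x)\le t\},\qquad\omega(y,t)=\Phi^{-1}\gamma(A(y,t)).$$
Let $Q(y,\cdot)$ be the inverse of the increasing bijection $\omega(y,\cdot)$.

The set $\{(x,y,t):x\in A(y,t)\}$ is convex, so (T1) shows that $\omega$ is jointly concave. The epigraph of $Q$ is $\{(y,z,t):\omega(y,t)\ge z\}$. Hence $Q$ is jointly convex in $(y,z)$.

Changing $y$ translates $A(y,t)$, so (T3) gives $\|\nabla_y\omega\|\le\rho/\tau$. Differentiating $\omega(y,Q(y,z))=z$ yields $\nabla_yQ=-(\partial_zQ)\nabla_y\omega$. Since $1+\rho^2/\tau^2=\tau^{-2}$,
$$\|\nabla Q\|\le\partial_zQ/\tau.\tag{6}$$

Define $G$ by $\mathbb P(F(\xi)\le G(z))=\Phi(z)$. It is convex by (T1). Since $F$ is $1$-Lipschitz, (T2) gives $G'\le1$.

Put $\Psi=G^{-1}(F(\xi))$ and $Z=\omega(Y,F(\xi))$. Both are standard normal, $Z$ is independent of $Y$, and
$$F(\xi)=Q(Y,Z)=G(\Psi).$$

**The information.** At the point $F(\xi)$, the prior density is $\varphi(\Psi)/G'(\Psi)$, and the density given $Y$ is $\varphi(Z)/\partial_zQ(Y,Z)$. Therefore $\Delta(F(\xi))=\mathbb E\log(1/G'(\Psi))$. Since $\mathbb E\log\varphi(Z)=\mathbb E\log\varphi(\Psi)$, inequality (6) gives
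$$I(F(\xi);Y)=\mathbb E\log\frac{G'(\Psi)}{\partial_zQ(Y,Z)}\le\log\frac1\tau+\mathbb EU,\qquad U:=\log\frac{G'(\Psi)}{\|\nabla Q(Y,Z)\|}.\tag{7}$$

**Summing over scales.** Let $J=\lfloor\log(1/G'(\Psi))\rfloor\ge0$ and $L=e+\Delta(F(\xi))$, so that $\mathbb EJ\le L$. On the event $\{J=j,\,U\ge u\}$, we have $G'(\Psi)\ge a$ and $\|\nabla Q\|\le ae^{-(u-1)}$, with $a=e^{-j-1}$. Lemma 1 then gives
$$\mathbb P(J=j,\ U\ge u)\le Ce^{-u}/\sqrt u\qquad(u\ge1),$$
the range $1\le u\le2$ being trivial. Hence, for $u\ge1$,
$$\mathbb P(U-J/L\ge u)\le\frac{Ce^{-u}}{\sqrt u}\sum_{j\ge0}e^{-j/L}\le\frac{CLe^{-u}}{\sqrt u}.$$
Integrate this from $u_0=\psi(L)$. Since $Le^{-u_0}=\sqrt{\log L}\le\sqrt{2u_0}$, we get
$$\mathbb EU\le\frac{\mathbb EJ}L+u_0+\frac{CLe^{-u_0}}{\sqrt{u_0}}\le\psi(L)+C.$$
Substituting into (7) completes the proof. ∎

### A.4 Theorem 1

*Proof.* Let $M_k$ be the maximum of $f^{(m)}$ over the first $k$ points of a dense sequence in $\mathcal X$. Let $Z_0\sim\mathcal N(0,1)$ be independent of everything else, and put
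$$F_{k,\varepsilon}=(M_k+\varepsilon Z_0)/\sqrt{1+\varepsilon^2}.$$
Let the coordinates of $\xi$ form an orthonormal basis for the span of $Z_0$ and the $k$ centered function values. Then $F_{k,\varepsilon}$ is a maximum of affine functions of $\xi$ with slopes of norm at most $1$. It is therefore convex and $1$-Lipschitz. Gaussian regression gives
$$f^{(\ell)}(x)=\langle a(x,\ell),\xi\rangle+f^\perp(x,\ell),\qquad\|a(x,\ell)\|^2\le v,$$
where $a$ is deterministic and $f^\perp$ is independent of $\xi$.

**Part (i).** Let $Y_t=\xi+(\sigma/\sqrt v)\,\xi_t$ for $t\le n$, with fresh standard Gaussian vectors $\xi_t$. Answer query $t$ with
$$\langle a(x_t,\ell_t),Y_t\rangle+f^\perp(x_t,\ell_t),$$
plus fresh Gaussian noise of variance $\sigma^2(1-\|a(x_t,\ell_t)\|^2/v)$. Given the sources, $Z_0$ and the past, this answer has the correct law.

Thus $\mathcal D_n$ can be generated from $(Y_t)$ and from randomness independent of $(\xi,(Y_t))$. The average of the $Y_t$ is sufficient for $\xi$. It is equivalent to $\sqrt r\,\xi+\xi'$ with $r=nv/\sigma^2$. Data processing and Proposition 2 give
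$$I(F_{k,\varepsilon};\mathcal D_n)\le\tfrac12\log(1+r)+\psi\big(e+\Delta(F_{k,\varepsilon})\big)+C_0.\tag{8}$$

By continuity of the paths, $M_k\to f_*$ almost surely. Also,
$$h(M_k+\varepsilon Z_0)-h(\varepsilon Z_0)=I(M_k;M_k+\varepsilon Z_0),$$
so (T5) gives $\liminf_kh(M_k+\varepsilon Z_0)\ge h(f_*+\varepsilon Z_0)\ge h(f_*)$. Hence
$$\limsup_k\Delta(F_{k,\varepsilon})\le\Delta+\tfrac12\log(1+\varepsilon^2).$$
Let $k\to\infty$ and then $\varepsilon\to0$ in (8), using (T5) on the left side.

**Part (ii).** Decompose the independent copy in the same way, as $g(x)=\langle a(x,2),\tilde\xi\rangle+g^\perp(x)$. The whole function $f^{(1)}$ is determined by $Y_0=\xi+\beta\tilde\xi$, $f^\perp(\cdot,2)$ and $g^\perp$.

Answer auxiliary queries from $f^{(1)}$. Answer the primary queries from $Y_1,\dots,Y_T$ as above, with $1$ in place of $v$. The precision-weighted average of $Y_0,\dots,Y_T$ is sufficient for $\xi$, and corresponds to $r=T/\sigma^2+\beta^{-2}$. The rest of the argument is unchanged. ∎

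### A.5 Theorem 2

*Proof.* Put $K=\lfloor(\log w)/5\rfloor$, which we may take to be large. Then $n\ge5K$ and $K^7\le n/\sigma^2\le e^{2K}$.

**A convex function with $K$ scales.** For $1\le i\le K$, let $p_i=1/(K+2-i)\le\frac12$, and define $\theta_i\ge0$ by $\bar\Phi(\theta_i)=p_i$. Then
$$p_i\prod_{j<i}(1-p_j)=\prod_{j\le K}(1-p_j)=\frac1{K+1}.\tag{9}$$
Put $\theta=1+\theta_1\le C\sqrt{\log K}$ and $a_i=e^{-i}(1+\theta_i)/\theta\in[e^{-K}/\theta,\,1/e]$. For independent standard normal variables $\xi_i$, define
$$F=\max_{i\le K}a_i(\xi_i-\theta_i).$$
Let $J$ be the maximizing index, and let $V=\xi_J-\theta_J$.

On the event $\{J=i\}$, the density of $F$ at $t>0$ is
$$\pi_i(t)=a_i^{-1}\varphi(\theta_i+t/a_i)\prod_{j\ne i}\Phi(\theta_j+t/a_j).$$
Write $z_i=(1+\theta_i)t/a_i=\theta e^it$. Using (T4), the inequality $-u^2/2\le\frac12-u$, and $p_j\le\frac12$, we have
$$a_i^{-1}\varphi(\theta_i+t/a_i)\le\sqrt e\,p_i\,\theta e^ie^{-z_i},$$
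$$\Phi(\theta_j+t/a_j)\le1-p_j+p_jz_j\le(1-p_j)e^{z_j}.$$
Drop the factors with $j>i$, and note that $\sum_{j<i}z_j\le0.6\,z_i$. By (9),
$$\pi_i(t)\le\frac{\sqrt e}{K+1}\,\theta e^i\exp(-0.4\,\theta e^it).\tag{10}$$

This has three consequences.

(a) On $\{F>0\}$, the density of $\log F$ is at most $C/K$. Indeed, $\sum_iz_ie^{-0.4z_i}\le C$ for any geometric sequence of ratio $e$.

(b) On $(0,\infty)$, the density of $V$ is $\sum_ia_i\pi_i(a_i\,\cdot)\le\sqrt e\,\theta$.

(c) The event $E=\{e^{-2K}\le F\le1\}$ fails with probability at most $C/K$. Indeed, $\mathbb P(F\le0)=1/(K+1)$ by (9). Next, $\mathbb P(0<F<e^{-2K})\le\sqrt e\,\theta^2e^{-K}$ by (b). Finally, integrating (10) gives $\mathbb P(F>1)\le C/K$.

**Its entropy.** Put $\eta=\theta\sigma/\sqrt n$, so that $e^{-K}\le\eta\le1/K$. Let $[t]$ denote $t$ clipped to $[e^{-2K},1]$, and define
$$\operatorname{bin}(t)=\lfloor\eta^{-1}\log[t]\rfloor,\qquad A=\operatorname{bin}(F).$$
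Any two values of $\operatorname{bin}$ differ by at most $e^{2K}$.

By (a), $\mathbb P(A=k,\,E)\le C\eta/K$ for every integer $k$. Using (c) and $\log(K/\eta)\le2K$, we obtain
$$H(A)\ge\mathbb P(E)\log\frac{K\,\mathbb P(E)}{C\eta}\ge\log\frac K\eta-C.\tag{11}$$
For any integer-valued $B$, comparing the law of $A-B$ with weights proportional to $(1+|k|)^{-2}$ gives
$$H(A\mid B)\le H(A-B)\le2\,\mathbb E\log(1+|A-B|)+C.\tag{12}$$

**The two sources.** Put $b=e^{4K}$, and let
$$b_i=\frac{b-a_i\theta_i}{\sqrt{1-a_i^2}}\in[b/2,\,1.1b],\qquad N_i=\lceil1/\bar\Phi(b_i)\rceil.$$
On $\mathcal X=\{(i,j):i\le K,\ j\le N_i\}$, define
$$f^{(2)}(i,j)=a_i\xi_i+\sqrt{1-a_i^2}\,W_{ij},\qquad f^{(1)}(i,j)=\xi_i,$$
where the $W_{ij}$ are further independent standard normal variables. Both sources have zero mean and unit variance. By (T4), $\log|\mathcal X|\le2b^2\le w^2/2$.

Let $e_i=\max_jW_{ij}-b_i$. By construction, $|f_*-b-F|\le\max_i|e_i|$. With $u=e^{-3K}$, (T4) gives
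$$\mathbb P(e_i>u)\le2e^{-b_iu},\qquad\mathbb P(e_i<-u)\le\exp\big(-e^{(b_i-u)u}\big).$$
Since $(b_i-u)u\ge e^K/4$, we have $\max_i|e_i|\le u$ with probability at least $1-1/K$.

The map $t\mapsto\log[t]$ is $e^{2K}$-Lipschitz, and $e^{2K}u\le\eta$. On this event, $A'=\operatorname{bin}(f_*-b)$ therefore satisfies $|A-A'|\le1$. By (12), $H(A\mid A')\le C$.

**The policy.** First observe each $\xi_i$ through the auxiliary source $\lfloor n/(2K)\rfloor$ times. The sample means $\tilde\xi_i$ have errors of standard deviation $\zeta\le2K^{-3}$. Let $\hat J$ maximize $a_i(\tilde\xi_i-\theta_i)$.

For each pair of indices, the difference of the true scores is Gaussian. Its estimation error is an independent centered Gaussian whose standard deviation is $\zeta$ times as large. Bounding the density of the true difference shows that the pair is misordered with probability at most $\zeta$. Hence $\mathbb P(\hat J\ne J)\le K^2\zeta\le2/K$.

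Next observe $\xi_{\hat J}$ another $\lfloor n/2\rfloor$ times. The mean of these observations is $\xi_{\hat J}+\epsilon$, where $\epsilon$ is independent of everything earlier and $\mathbb E|\epsilon|\le2\sigma/\sqrt n$. Put
$$\hat A=\operatorname{bin}\big(a_{\hat J}(\xi_{\hat J}+\epsilon-\theta_{\hat J})\big).$$
By (9) and (b), the event $\{\hat J=J,\ V>2|\epsilon|\}$ fails with probability at most $C/K+C\eta\le C/K$. On this event,
$$|A-\hat A|\le1+\eta^{-1}\big|\log(1+\epsilon/V)\big|\le1+\frac{2|\epsilon|}{\eta V}.$$
By (b) again, $\mathbb P(V>0,\ |\epsilon|/(\eta V)>t)\le C/t$ for all $t>0$. So this event contributes at most $C$ to $\mathbb E\log(1+|A-\hat A|)$. Its complement contributes at most $(C/K)(2K+1)$. By (12), $H(A\mid\hat A)\le C$.

**Conclusion.** The variable $A'$ is a function of $f_*$, and $\hat A$ is a function of $\mathcal D_n$. By (11),
$$I(f_*;\mathcal D_n)\ge I(A';\hat A)\ge H(A)-H(A\mid\hat A)-H(A\mid A')\ge\log\frac{K\sqrt n}{\theta\sigma}-C.$$
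Substituting $\theta\le C\sqrt{\log K}$ and $K=\lfloor(\log w)/5\rfloor$ gives the theorem. ∎

### A.6 Proposition 1

*Proof.* **Part (i).** Query the auxiliary source once at every input, and keep the inputs whose observation is at least $\sqrt{\log N}$. Their expected number is at most $N^{1-c}$, where $c=1/(2(1+\beta^2+\sigma^2))$. Stop with an arbitrary output if more than $N^{1-c/2}$ are kept. This has probability $o(1)$.

We have $f_*/\sqrt{2\log N}\to1$ in probability, while the bias and noise at the maximizer sum to a $\mathcal N(0,\beta^2+\sigma^2)$ variable. So the maximizer is kept with probability $1-o(1)$.

Query the primary source $\lceil\log^3N\rceil$ times at each kept input, and return the input with the best sample mean. With probability $1-o(1)$, all these means are accurate to within $2\sigma/\log N$. The gap between the two largest objective values, multiplied by $\sqrt{2\log N}$, converges in law to a standard exponential variable (Leadbetter et al., 1983, Chapter 2). The output is therefore correct with probability $1-o(1)$. The cost is $\lambda N+o(N)$.

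**Part (ii).** By data processing, a query that passes the test with $y$ also passes it with $f^{(1)}(x)$. It suffices to treat the latter test.

Let $E$ be the event that the policy ever makes an auxiliary query at an input it has not queried before. Let $\mathcal D'$ be the history stopped just before the first such query, or the final history if there is none. Then $E$ is determined by $\mathcal D'$. At most $\Lambda$ inputs occur in $\mathcal D'$, because each was first queried at the primary source.

Given $\mathcal D'$, the pairs $(f^{(1)}(x),f^{(2)}(x))$ at the other inputs keep their prior law. They are independent of each other and of the values at visited inputs. By symmetry, all these variables $f^{(1)}(x)$ carry the same information about $f_*$. On $E$, this information is at least $c_2\lambda$.

Information from independent variables is superadditive. Theorem 1(ii) and (1) therefore give
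$$\mathbb P(E)\,(N-\Lambda)\,c_2\lambda\le I\big(f_*;f^{(1)}\mid\mathcal D'\big)\le\Gamma(\Lambda/\sigma^2+\beta^{-2})\le C_{\beta,\sigma}\log N.$$

Finally, list the inputs in the order in which the policy first queries or returns them, followed by the others in a fixed order. The objective values in this order are independent and identically distributed. The maximizer is thus among the first $\lfloor\Lambda\rfloor+1$ inputs with probability $(\lfloor\Lambda\rfloor+1)/N$. Outside $E$, the returned point is one of these inputs. Adding $\mathbb P(E)$ completes the proof. ∎
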